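# Linear Stochastic Approximation: Universal Constant Step-Sizes and the Sign of a Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic gradient descent solves all least-squares problems with a given data bound using one constant step-size. We determine which other linear systems can be solved in this way by *any* time-homogeneous linear recursion. The recursion may use auxiliary variables, mini-batches and arbitrary functions of the samples.

Consider i.i.d. data from a finite set, a class of distributions with non-empty interior, and a generic right-hand side. We prove that a single recursion solves the whole class if and only if $|\mathbf E D|/\mathbf E|D|$ is bounded away from zero on the class, where $D$ is the mixed discriminant of $d$ sampled matrices. When this holds, an explicit recursion has mean squared error (MSE) $O(1/t)$. When it fails, every recursion is biased or has exponentially growing MSE on some instance, and none attains the almost sure rate $t^{-1/2+o(1)}$ on all instances. We apply the criterion to bounded data, rank-one updates and temporal difference (TD) learning.

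## 1 Introduction

The basic linear stochastic approximation algorithm (LSA) is

$$\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}).\tag{1}$$

Here $(b_t,A_t)\in\mathbb R^d\times\mathbb R^{d\times d}$ are i.i.d. with law $P$ and mean $(b_P,A_P)$, and the aim is to find $\theta_*=A_P^{-1}b_P$. One keeps $\alpha$ constant and reports the Polyak–Ruppert average of the iterates [15]. For least squares, Bach and Moulines [1] showed that a bound on the data is enough to choose $\alpha$.

**Motivation and Contribution:** Lakshminarayanan and Szepesvári [9] asked which classes of distributions admit such a universal step-size, with TD learning as the main application. They showed that bounded symmetric positive semi-definite samples suffice for (1), and that bounded samples with a positive definite mean do not. The structure that separates these cases remained unidentified.

A failure of (1) also need not be a failure of the method. In reinforcement learning (RL), the usual response to instability is to design another linear recursion with the same solution, such as GTD2 or TDC [18]. We therefore ask for which classes *some* linear recursion works. The answer depends on one quantity, the **average sign** of a sampled determinant.

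Our **main contributions** are as follows.

- **Normal form** (Theorem 1). Suppose an averaged linear recursion of any dimension estimates a function of $P$ on a class of distributions over a finite set. Then so does a recursion $\theta_t=\theta_{t-1}+\alpha(V_t-D_t\theta_{t-1})$ with a *scalar* gain satisfying $\mathbf ED_t\ge c\,\mathbf E|D_t|$ throughout the class.
- **Sign criterion** (Theorem 2). For linear systems, the normal form yields an explicit necessary and sufficient condition for a universal algorithm to exist.
- **Specific classes** (Section 5). We settle the question for bounded data with a constraint on the mean, for distribution-free rank-one problems, and for off-policy evaluation with fixed features.

## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the standard basis vectors, and $\preceq$ for the semi-definite order. Samples take values in a set $\mathcal X$, and a sample $x$ determines $b(x)$ and $A(x)$. When $\mathcal X$ is finite, $\Delta$ denotes the simplex of distributions $P=(p_x)$ with all $p_x>0$.

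**Definition 1.** The *mixed discriminant* of $d$ matrices is

$$D(A_1,\dots,A_d)=\frac1{d!}\sum_{\sigma\in S_d}\det[A_{\sigma(1)}e_1,\dots,A_{\sigma(d)}e_d].$$

For independent samples, multilinearity gives $\mathbf E_PD=\det A_P$. The *average sign* of $P$ is

$$\bar s(P)=\frac{|\det A_P|}{\mathbf E_P|D|}\in[0,1].$$

**Example 1.** If $d=1$, then $\bar s(P)=|\mathbf EA_t|/\mathbf E|A_t|$. If $A_j=\phi_j\psi_j^\top$, then

$$D=\tfrac1{d!}\det[\phi_1,\dots,\phi_d]\,\det[\psi_1,\dots,\psi_d].\tag{2}$$

Least squares has $\phi=\psi$, so its average sign is $1$.

**Definition 2.** Let $\mathcal X$ be finite. For a real polynomial $f$ in $(p_x)$, let $f^+$ be obtained by replacing each coefficient by its absolute value. A non-zero $f$ is *coherent* on $\mathcal P\subseteq\Delta$ if $\inf_{P\in\mathcal P}|f(P)|/f^+(P)>0$.

A *kernel* of order $k$ is a symmetric function on $\mathcal X^k$. Every homogeneous polynomial $f$ of degree $k$ equals $\mathbf E_PD$ for a unique kernel $D$, and then $f^+(P)=\mathbf E_P|D|$. Thus $\inf_{\mathcal P}\bar s>0$ says exactly that $\det A_P$ is coherent on $\mathcal P$.

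## 3 Problem Setup

From now on, an *LSA* is any algorithm of the form

$$z_t=H(Y_t)z_{t-1}+g(Y_t),\qquad \theta_t=Lz_t,\qquad \hat\theta_t=\frac1{t+1}\sum_{i=0}^t\theta_i.\tag{3}$$

Here $z_t\in\mathbb R^m$, and $Y_t\in\mathcal X^k$ is a batch of fresh independent samples from $P$. The designer chooses $m$, $k$, $z_0$, the matrix $L$ and the functions $H,g$. These may depend on the class, but not on $P$ or $t$. Step-sizes are absorbed into $H$ and $g$.

The model contains (1) and constant step-size TD(0), GTD2 and TDC. It also contains momentum, extragradient, fixed preconditioning, and normalized or implicit updates.

**Performance Metric:** A *target* on a class $\mathcal P$ is a map $\theta_*:\mathcal P\to\mathbb R^d$. Unless stated otherwise it is $A_P^{-1}b_P$. An LSA is *universal* for $\mathcal P$ if

$$\mathbf E_P\|\hat\theta_t-\theta_*(P)\|^2\to0\qquad\text{for every }P\in\mathcal P.$$

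We require neither a rate nor uniformity in $P$.

## 4 Main Results and Discussion

Proofs are in the appendices. We begin with the recursion to which all others will be reduced.

**Lemma 1.** Let $(V_t,D_t)\in\mathbb R^d\times\mathbb R$ be i.i.d. and square-integrable, with $\mu=\mathbf ED_t>0$. Put $\theta_*=\mathbf EV_t/\mu$ and $\sigma^2=\mathbf E\|V_t-D_t\theta_*\|^2$. If $0<\alpha\le\mu/\mathbf ED_t^2$, then

$$\theta_t=\theta_{t-1}+\alpha(V_t-D_t\theta_{t-1})\tag{4}$$

satisfies

$$\mathbf E\|\hat\theta_t-\theta_*\|^2\le\frac{18}{\mu^2}\left\{\frac{\|\theta_0-\theta_*\|^2}{\alpha^2(t+1)^2}+\frac{\sigma^2}{t+1}\right\}.$$

Moreover, $\|\hat\theta_t-\theta_*\|=O(t^{-1/2+\varepsilon})$ almost surely for every $\varepsilon>0$.

**Theorem 1 (Normal form).** Let $\mathcal X$ be finite, and let $\theta_*$ be any target on a non-empty $\mathcal P\subseteq\Delta$. The following are equivalent.

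- **(a)** Some LSA is universal for $\mathcal P$.
- **(b)** Some LSA satisfies, for every $P\in\mathcal P$, both $\mathbf E_P\hat\theta_t\to\theta_*(P)$ and $\limsup_t(\mathbf E_P\|\hat\theta_t\|^2)^{1/t}\le1$.
- **(c)** Some LSA satisfies $\|\hat\theta_t-\theta_*(P)\|=O(t^{-1/2+\varepsilon})$ almost surely, for every $P\in\mathcal P$ and $\varepsilon>0$.
- **(d)** There are a vector kernel $V$, a scalar kernel $D$ and $c>0$ such that, on $\mathcal P$,
$$\theta_*(P)=\frac{\mathbf E_PV}{\mathbf E_PD},\qquad \mathbf E_PD\ge c\,\mathbf E_P|D|>0.$$

Under (d), Lemma 1 applies to every $P\in\mathcal P$ with the single step-size $\alpha=c/\max|D|$.

**Theorem 2 (Sign criterion).**

1. Let $\mathcal X$ be arbitrary, let $b$ be bounded, and let $\|A(x)\|\le B$. If $c=\inf_{\mathcal P}\bar s(P)>0$, then an LSA of the form (4) with $\alpha=c^2/B^{2d}$ is universal for $\mathcal P$.
2. Let $\mathcal X$ be finite and fix $A(\cdot)$. Let $\mathcal B$ be a linear space of maps $b:\mathcal X\to\mathbb R^d$ containing all maps with $b(x)\in\operatorname{range}A(x)$ for every $x$. For every $b$ outside a finite union of proper subspaces of $\mathcal B$, the following holds. If $\mathcal P\subseteq\Delta$ has non-empty interior and $A_P$ is invertible on $\mathcal P$, then
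$$\mathcal P\text{ admits a universal LSA}\iff\inf_{P\in\mathcal P}\bar s(P)>0.$$

**Idea of the proof:** The limiting mean of (3) is a rational function of $P$. Its denominator is built from determinants of blocks of $I-\mathbf E_PH$. The main step, Lemma 3, shows that mean-square stability prevents cancellation among the monomials of these determinants. The difficulty is that probabilities may vanish at many different rates while the Lyapunov matrix degenerates. We remove one time-scale at a time.

**What failure looks like:** In the setting of Theorem 2(2), fix an LSA that is correct on some open set. Apply the theorems to the set of all invertible instances on which it satisfies (b). We obtain $c>0$ such that, on *every* invertible instance with $\bar s(P)<c$, either its mean does not converge to $\theta_*$ or its MSE grows exponentially along a subsequence.

**Role of the rate:** Condition (c) shows that the obstruction is visible on sample paths. Almost sure convergence without a rate is always attainable. The kernels used for Theorem 2(1) have $\mu=(\det A_P)^2>0$. If $\alpha\max|D|<1$, the factors $1-\alpha D_t$ are positive with mean below one. Then (4) approaches an integrable stationary solution with mean $\theta_*$, and the ergodic theorem applies.

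**Role of finiteness:** Negative results pass to any class containing a bad finitely supported subclass. The converse in Theorem 2 does not hold for arbitrary infinite $\mathcal X$, because the size of a sample can act as a step-size. For example, let $A_t=\varepsilon\pm\sqrt\varepsilon$ with equal probabilities, where $0<\varepsilon<1$. Then $\bar s=\sqrt\varepsilon$, yet $\alpha=1/2$ always satisfies Lemma 1.

**Cost:** The recursion in Theorem 2(1) evaluates determinants, and its constants can be exponential in $d$. It establishes existence. We do not propose it as a replacement for TD(0).

## 5 Universal Step-Sizes for Specific Classes

The negative result of [9] concerns (1) on bounded data with a positive definite mean. For classes of this kind, a universal LSA exists only if the means are uniformly well conditioned.

**Proposition 1.** Let $\mathcal K$ be a non-empty open set of invertible matrices with $\sup_{A\in\mathcal K}\|A\|<B$. The class of all laws with $\|b_t\|,\|A_t\|\le B$ and $A_P\in\mathcal K$ admits a universal LSA if and only if $\inf_{A\in\mathcal K}|\det A|>0$.

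The obstruction can also occur when $\Delta$ contains no singular instance.

**Example 2.** Let $\mathcal X=\{0,+,-\}$, $A(0)=I$ and $A(\pm)=\begin{bmatrix}1&\pm1\\ \mp1&0\end{bmatrix}$. Every sample has a positive semi-definite symmetric part, and $A_P+A_P^\top\succ0$ on all of $\Delta$. However,

$$\det A_P=p_0(p_0+p_++p_-)+(p_+-p_-)^2.$$

When $p_+=p_-$ and $p_0\to0$, we get $\bar s(P)=p_0/(p_0+(1-p_0)^2)\to0$. So for generic $b$, no LSA is universal for $\Delta$.

Most applications have rank-one updates. The next result allows continuous features.

**Proposition 2.** Let $A(x)=\phi(x)\psi(x)^\top$, with $\phi,\psi$ bounded and $\mathcal X$ arbitrary.

1. If $A_P$ is invertible, then
$$\bar s(P)\ge\frac{|\det A_P|}{\sqrt{\det\mathbf E_P\phi\phi^\top\,\det\mathbf E_P\psi\psi^\top}}.$$
2. The class of all laws with invertible mean admits a universal LSA for every bounded $b$ if and only if (2) does not take both signs on $\mathcal X^d$.

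The bound in part 1 is the product of the uncentered canonical correlations between $\phi$ and $\psi$. Keeping these away from zero is therefore sufficient, even if the features are ill-conditioned or (1) diverges.

In policy evaluation, a sample is a transition $x=(\xi,\xi')$, and

$$A(x)=\phi(\xi)\big(\phi(\xi)-\gamma\phi(\xi')\big)^\top,\qquad b(x)=r(x)\phi(\xi).$$

On-policy, $\xi$ and $\xi'$ have the same law. With $C=\mathbf E\phi\phi^\top$, Cauchy–Schwarz gives $v^\top A_Pv\ge(1-\gamma)v^\top Cv$ and $\mathbf E\psi\psi^\top\preceq(1+\gamma)^2C$. Hence $\bar s(P)\ge\big(\frac{1-\gamma}{1+\gamma}\big)^d$.

Off-policy, the criterion can fail even among instances on which the mean TD dynamics is stable.

**Proposition 3.** Let the state space be finite and $\gamma\in(\frac12,1)$. Suppose the features span $\mathbb R^d$ and $w^\top\phi\equiv1$ for some $w$. For almost every reward function $r$, the class $\{P\in\Delta:A_P+A_P^\top\succ0\}$ admits a universal LSA if and only if $\phi$ takes exactly $d$ values.

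The last condition says that $\phi$ is a state aggregation, up to a change of basis.

## 6 Related Work

**Universal step-sizes:** Following [1, 9, 10], universal constant step-sizes for on-policy TD were analyzed in [14, 16]. Kobeissi and Berthier [8] obtained an $O(1/t)$ rate that is also independent of feature conditioning. Mou et al. [13] give sharp bounds for (1) with an instance-dependent step-size. These works study particular recursions. To our knowledge, no necessary and sufficient condition over all LSAs was known.

**Results for RL:** A universal step-size for a variant of GTD is reported in [10]. By Proposition 3, no such guarantee can hold for the TD fixed point on all off-policy instances. Conditions on features for convergence or mean stability, including the safety of state aggregation, appear in [5, 6]. Proposition 3 assumes mean stability and identifies a further obstruction.

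**Automata and determinants:** The closest analogue of Theorem 1 is due to Mossel and Peres [12]. They show that a coin which a finite automaton can simulate can also be simulated from independent blocks. An LSA has a continuous state and signed coefficients, so a different argument is needed. Determinant weights have been used to remove bias in least squares [2, 3]. The term "average sign" comes from quantum Monte Carlo [19].

Our proofs also use three classical ideas: minimal realizations [17], Perron–Frobenius theory for positive maps [4], and the elimination of fast modes in perturbation theory [7]. We prove the forms we need.

## 7 Automatic Tuning of Step-Sizes

Tuning by a finite-state rule that reads the samples cannot avoid the criterion. Suppose a controller updates $u_t=\delta(u_{t-1},Y_t)$ in a finite set, and that $H$ and $g$ in (3) also depend on $u_{t-1}$. Then $(e_{u_t},\,e_{u_t}\otimes z_t)$ is a linear function of its previous value, with coefficients determined by $Y_t$. The controlled algorithm is therefore an LSA. This covers periodic schedules, periodically copied target parameters and rules based on a fixed window of samples.

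Diminishing step-sizes [11, 15] and the halving heuristic of [9], which inspects the iterates, lie outside the model. When the sign criterion fails, some such departure is necessary.

## 8 Conclusion

For finitely supported data, averaged linear recursions with constant step-sizes compute exactly the ratios of polynomials with a coherent denominator. For linear systems, this becomes a lower bound on the average sign of the sampled determinant. The criterion explains both the success of the method for least squares and on-policy TD, and its limits off-policy. It remains open which classes satisfying the criterion admit a universal recursion with $O(d)$ cost per sample.

## A Linear Algebra Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Coherent polynomials

**Lemma 2.** Let $f,g$ be non-zero polynomials.

1. $f^+(P)$ is comparable, uniformly in $P$, to $\max_{h\in[-1,1]^{\mathcal X}}|f((h_xp_x)_x)|$.
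2. $fg$ is coherent on $\mathcal P$ if and only if both $f$ and $g$ are.

*Proof.* The two quantities in part 1 are norms of the polynomial $h\mapsto f((h_xp_x)_x)$, which lies in a fixed finite-dimensional space. They are therefore comparable.

A product of non-zero polynomials is non-zero. Compactness of the unit spheres thus gives $cf^+g^+\le(fg)^+\le f^+g^+$, uniformly in $P$. Part 2 follows because $|f|/f^+$ and $|g|/g^+$ are at most one. ∎

### A.2 Stability prevents cancellation

**Lemma 3.** Fix real $m\times m$ matrices $N_1,\dots,N_n$. Consider sequences, with the index suppressed, of weights $p_i>0$, bounded real numbers $g_i,h_i$, and matrices $Q\succ0$. Put

$$G=\sum_ig_ip_iN_i,\qquad M=\sum_ih_ip_iN_i,\qquad W=QG+G^\top Q.$$

Suppose that $W\succ0$ and $p_iN_i^\top QN_i\preceq CW$ for all $i$. Then $\det G>0$ and $|\det M|=O(\det G)$.

*Proof.* Since $W\succ0$, the eigenvalues of $G$ have positive real parts, so $\det G>0$.

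We use induction on $m$, the case $m=0$ being trivial. It suffices to bound $|\det M|/\det G$ along a further subsequence of any subsequence, so we pass to subsequences freely.

Write $|x|^2=x^\top Qx$ and $W(x)=x^\top Wx$, and use $|\cdot|$ also for the induced operator norm. Multiplying all weights by a common factor, we may assume $\max_{|x|=1}W(x)=1$.

**Step 1: an algebra with bounded traces.** For a non-empty word $w=i_1\cdots i_\ell$, let $p_w=p_{i_1}\cdots p_{i_\ell}$ and $N_w=N_{i_1}\cdots N_{i_\ell}$. Iterating the hypothesis gives

$$p_w|N_wx|^2\le C_wW(x)\le C_w|x|^2.\tag{5}$$

Hence $p_w(\operatorname{tr}N_w)^2$ is bounded. The number $\operatorname{tr}N_w$ does not vary along the sequence, so

$$\operatorname{tr}N_w=0\quad\text{or}\quad p_w=O(1).\tag{6}$$

Let $\mathcal J$ consist of the sequences $\sum_wa_wp_wN_w$, where the sum runs over a fixed finite set of non-empty words and the $a_w$ are bounded. Define $\mathcal O$ in the same way, allowing also a bounded multiple of $I$. Then $\mathcal O$ is an algebra and $\mathcal J$ is a two-sided ideal in it.

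By (6), every element of $\mathcal O$ has bounded trace. Newton's identities show that its characteristic polynomial has bounded coefficients, so its eigenvalues are bounded. By Cayley–Hamilton,

$$Z\in\mathcal O,\quad|\det Z|\ge c\quad\Longrightarrow\quad Z^{-1}\in\mathcal O.\tag{7}$$

**Step 2: a fixed projection for the fast modes.** Let $\hat G=Q^{1/2}GQ^{-1/2}$. Its symmetric part is positive semi-definite with norm $1/2$. Since

$$\operatorname{tr}G^2=\|\operatorname{sym}\hat G\|_F^2-\|\operatorname{skew}\hat G\|_F^2$$

is bounded, $\hat G$ is bounded. We may assume $\hat G\to G_\infty\ne0$, where $G_\infty+G_\infty^\top\succeq0$.

If $G_\infty x=0$, this inequality forces $G_\infty^\top x=0$. Thus the kernel of $G_\infty$ is orthogonal to its range, and $G_\infty$ has no non-trivial Jordan block at zero. In particular it has $r\ge1$ non-zero eigenvalues, counted with multiplicity.

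We may assume that each $g_i$ converges and each $p_i$ converges in $[0,\infty]$. Call $i$ *small*, *medium* or *large* according as $\lim p_i$ is zero, finite and positive, or infinite. Put

$$K=\sum_{i\text{ medium}}\lim(g_ip_i)N_i,\qquad G_{\rm large}=\sum_{i\text{ large}}g_ip_iN_i.$$

The matrix $K$ is fixed. By (5), $p_i|N_i|\to0$ for small $i$, and $|N_i|$ is bounded for medium $i$. Hence $|G-K-G_{\rm large}|\to0$.

By (6), a word with a large letter and no small letter has trace zero. So $\operatorname{tr}(K+G_{\rm large})^j=\operatorname{tr}K^j$ for every $j$. Taking limits shows that $K$ and $G_\infty$ have the same characteristic polynomial.

Let $\Pi$ be the spectral projection of $K$ for its non-zero eigenvalues. It is a fixed matrix of rank $r$ and a real polynomial in $K$ without constant term. It is therefore a combination of non-empty words in medium letters, whose weights are bounded below. Consequently

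$$\Pi\in\mathcal J,\qquad|\Pi x|^2\le CW(x).\tag{8}$$

Put $R=I-\Pi$ and $E=\ker\Pi$. The norm $|R|$ is bounded.

**Step 3: the slow modes satisfy the same hypotheses.** Let $\tilde E$ be the invariant subspace of $G$ for the $m-r$ eigenvalues tending to zero, and let $\tilde R$ be its spectral projection. The two corresponding factors of the characteristic polynomial have coprime limits. By Bézout's identity, $\tilde R$ is a polynomial in $G$ with convergent coefficients. Hence $\tilde R\in\mathcal O$ and $|\tilde R|$ is bounded. Since $G_\infty$ vanishes on its generalized kernel, $|G\tilde R|\to0$.

Uniformly over $x\in\tilde E$, we thus have $W(x)\le2|x||Gx|=o(|x|^2)$. By (8), $|\Pi x|=o(|x|)$. So $R:\tilde E\to E$ is eventually a bijection, and its inverse $T$ satisfies $|Tx-x|=o(|x|)$.

Let $Z=R\tilde RR+\Pi\in\mathcal O$. It is the identity on the range of $\Pi$ and preserves $E$. For $x\in E$,

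$$|Zx-x|=|R\tilde R(x-Tx)|=o(|x|).$$

Thus $\det Z\to1$, and $Z^{-1}\in\mathcal O$ by (7). For $x\in E$ we have $R\tilde RZ^{-1}x=x$, so $T=\tilde RZ^{-1}|_E$.

On the fixed space $E$, define

$$N'_w=RN_w|_E,\qquad G'=RGT,\qquad Q'(x)=|Tx|^2.$$

The operators $N'_w$ are fixed. Since $G\tilde RZ^{-1}\in\mathcal J$, the operator $G'$ is a finite combination of the $p_wN'_w$ with bounded coefficients.

We have $TG'=GT$, which has two consequences. First, $\det G/\det G'$ is the product of the other $r$ eigenvalues of $G$, so it has a non-zero limit. Second, the Lyapunov form of $(G',Q')$ is $W'(x)=W(Tx)$, which is positive definite.

For $x\in E$ we have $x=Tx-\Pi Tx$. By (8),

$$W(x)\le2W(Tx)+2|\Pi Tx|^2\le CW'(x).$$

Together with (5), this gives $p_wQ'(N'_wx)\le C'_wW'(x)$ for every non-empty word $w$. The induction hypothesis therefore applies on $E$, with any finite set of words as letters. It yields

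$$|\det(RX|_E)|=O(\det G)\qquad\text{for every }X\in\mathcal J.\tag{9}$$

**Step 4: comparison with $M$.** Fix a real number $a$ such that $a-1$ exceeds the moduli of all eigenvalues of $\Pi M\Pi$ along the sequence. By (7), $Y=aI+\Pi M\Pi$ has its inverse in $\mathcal O$. The Schur complement formula gives

$$\det(M+a\Pi)=\det(Y|_{\operatorname{range}\Pi})\,\det\big(R(M-M\Pi Y^{-1}\Pi M)|_E\big).$$

The first factor is bounded, and the second is $O(\det G)$ by (9). The left side is a polynomial in $a$ of degree at most $m$. Interpolating from $m+1$ fixed values of $a$ to $a=0$ completes the proof. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $\epsilon_t=\theta_t-\theta_*$ and $\zeta_t=V_t-D_t\theta_*$. Then $\epsilon_t=(1-\alpha D_t)\epsilon_{t-1}+\alpha\zeta_t$, and $\mathbf E(1-\alpha D_t)^2\le1-\alpha\mu$.

Write $\epsilon_t=\epsilon'_t+\epsilon''_t$, where $\epsilon'_t=\prod_{i\le t}(1-\alpha D_i)\epsilon_0$. Since $\mathbf E\epsilon''_t=0$, independence gives

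$$\mathbf E\|\epsilon'_t\|^2\le(1-\alpha\mu)^t\|\epsilon_0\|^2,\qquad\mathbf E\|\epsilon''_t\|^2\le\min\{\alpha^2\sigma^2t,\ \alpha\sigma^2/\mu\}.$$

With $n=t+1$, summing the recursion gives

$$\mu n(\hat\theta_t-\theta_*)=\frac{\epsilon_0-\epsilon_n}\alpha+\sum_{i=1}^n\zeta_i-\sum_{i=1}^n(D_i-\mu)\epsilon'_{i-1}-\sum_{i=1}^n(D_i-\mu)\epsilon''_{i-1}.$$

The three sums are martingales, and $\operatorname{Var}D_i\le\mu/\alpha$. The $L^2$ norms of the four terms are therefore at most

$$2\|\epsilon_0\|/\alpha+\sigma\sqrt n,\qquad\sigma\sqrt n,\qquad\|\epsilon_0\|/\alpha,\qquad\sigma\sqrt n.$$

This proves the MSE bound.

The sequence $\epsilon_n$ and the martingale increments are bounded in $L^2$. So each term is $o(n^{1/2+\varepsilon})$ almost surely: the first by Borel–Cantelli, and the others by martingale convergence and Kronecker's lemma. ∎

### B.2 Recursions without exponential growth

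Let $\mathcal X$ be finite. Appending a constant coordinate makes (3) homogeneous:

$$z_t=F_tz_0,\qquad F_t=H_{Y_t}\cdots H_{Y_1}.$$

Write $\pi_y>0$ for the probability of the batch $y$, and $H_w$ for the product along a word $w$ of batches. Put $G_P=\sum_y\pi_y(I-H_y)$. Its entries are homogeneous polynomials in $P$.

Call a family $(H_y)$ *tame at $P$* if $\limsup_t(\mathbf E_P\|F_t\|^2)^{1/t}\le1$. A maximal chain of common invariant subspaces puts the family in block triangular form. We call its irreducible diagonal blocks its *factors*. A factor is *trivial* if it is one-dimensional and every $H_y$ acts on it as $1$.

A family is tame if and only if its factors are. For the non-obvious direction, consider two diagonal blocks. The off-diagonal block of $F_t$ is a sum of $t$ terms, each a bounded matrix placed between two independent products of diagonal blocks. Its second moment is therefore subexponential. Induction covers more blocks.

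**Lemma 4.** Suppose $(H_y)$ is tame at every $P\in\mathcal P$ and has $a$ trivial factors. Then zero has algebraic multiplicity $a$ as an eigenvalue of $G_P$ for every $P\in\mathcal P$. If also

$$\theta_*(P)=\lim_{\lambda\downarrow0}\lambda L(\lambda I+G_P)^{-1}z_0\qquad(P\in\mathcal P),\tag{10}$$

then condition (d) of Theorem 1 holds.

*Proof.* First restrict the family to a non-trivial factor. Let $\mathcal T(X)=\sum_y\pi_yH_y^\top XH_y$. By tameness, $Q_\rho=\sum_{t\ge0}\rho^t\mathcal T^t(I)$ is finite for $0<\rho<1$, and $\rho\mathcal T(Q_\rho)\preceq Q_\rho$.

A limit point $Q$ of $Q_\rho/\operatorname{tr}Q_\rho$ as $\rho\uparrow1$ is non-zero and positive semi-definite, and satisfies $\mathcal T(Q)\preceq Q$. Its kernel is invariant under all $H_y$, so irreducibility gives $Q\succ0$. With $N_y=I-H_y$, the inequality reads

$$\sum_y\pi_yN_y^\top QN_y\preceq QG_P+G_P^\top Q.$$

The common kernel of the $N_y$ is a proper invariant subspace, hence zero. So the left side is positive definite.

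Now take any sequence of distributions in $\mathcal P$ and any sequence of $h\in[-1,1]^{\mathcal X}$. Replacing each $p_x$ by $h_xp_x$ multiplies each $\pi_y$ by a number in $[-1,1]$. Lemma 3, with weights $\pi_y$, and Lemma 2(1) show that the determinant of $G_P$ on this factor is positive and coherent on $\mathcal P$.

Multiplying over all factors gives $\det(\lambda I+G_P)=\lambda^aq(\lambda,P)$, where $q(0,\cdot)$ is homogeneous, positive and coherent on $\mathcal P$. This proves the first claim.

The limit in (10) is the coefficient of $\lambda^{a-1}$ in the Taylor series of

$$L\operatorname{adj}(\lambda I+G_P)z_0\,/\,q(\lambda,P),$$

interpreted as zero if $a=0$. This coefficient has the form $v(P)/q(0,P)^a$ for a vector polynomial $v$. Multiply the homogeneous parts of $v$, and the denominator, by powers of $\sum_xp_x=1$ to give them a common positive degree. The denominator remains coherent by Lemma 2(2). The corresponding kernels satisfy (d). ∎

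### B.3 Proof of Theorem 1

Under (d), $\mathbf E_PD^2\le\max|D|\,\mathbf E_PD/c$, so Lemma 1 gives (a) and (c). Clearly (a) implies (b). It remains to derive (d) from each of (b) and (c).

**(b) implies (d).** Restrict the state space to the span of the vectors $H_wz_0$. Then take the quotient by the invariant subspace $\{z:LH_wz=0\text{ for all }w\}$. Neither operation changes the outputs or depends on $P$.

An operator $S$ on the resulting space is determined by the vectors $LH_uSH_vz_0$. Hence there is a finite set $U$ of words with

$$\|S\|^2\le C\sum_{u,v\in U}\|LH_uSH_vz_0\|^2.$$

Every word has positive probability, so

$$\mathbf E_P\|F_t\|^2\le C_P\sum_{u,v\in U}\mathbf E_P\|\theta_{t+|u|+|v|}\|^2.$$

Since $\theta_t=(t+1)\hat\theta_t-t\hat\theta_{t-1}$, condition (b) makes the family tame.

The means $\mathbf E_P\theta_t=L(I-G_P)^tz_0$ have Cesàro limit $\theta_*(P)$, and therefore the same Abel limit. Summing the geometric series with ratio $\rho=1/(1+\lambda)$ gives (10). Lemma 4 now gives (d).

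**(c) implies (d).** Let $\iota(z)$ denote the constant coordinate, so that $\iota H_y=\iota$.

*Step 1: reduction.* Call $z$ *good* if, for every $P\in\mathcal P$ and $\varepsilon>0$,

$$\sum_{i\le t}\big(LF_iz-\iota(z)\theta_*(P)\big)=O(t^{1/2+\varepsilon})\quad\text{almost surely}.$$

The good vectors form a linear space containing $z_0$. Conditioning on the first batch shows that this space is invariant. Among its invariant subspaces on which $\iota\not\equiv0$, choose one of least dimension. Take its quotient by $\{z:\iota(z)=0,\ LH_wz=0\text{ for all }w\}$, and call the result $\mathcal Z$.

Every vector in $\mathcal Z$ is good. By minimality, whenever $\iota(z)\ne0$, the vectors $H_wz$ span $\mathcal Z$. By the choice of quotient, there is a finite set $U$ of words with

$$\|z\|\le C\big(|\iota(z)|+\max_{u\in U}\|LH_uz\|\big).$$

Goodness gives $LF_tz=O(t^{1/2+\varepsilon})$ almost surely. At each time, each word of $U$ has a fixed positive probability of occurring next. By the conditional Borel–Cantelli lemma, infinitely many large states would therefore produce infinitely many comparably large outputs. Hence

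$$\|F_tz\|=O(t^{1/2+\varepsilon})\quad\text{almost surely, for all }z\in\mathcal Z,\ \varepsilon>0.\tag{11}$$

Fix a maximal invariant chain $0=\mathcal Z_0\subset\dots\subset\mathcal Z_r=\mathcal Z$. Every proper member lies in $\ker\iota$.

*Step 2: tameness.* Suppose some factor is not tame at some $P\in\mathcal P$. Let $E=\mathcal Z_j/\mathcal Z_{j-1}$ be the last such factor, and work in $\mathcal Z'=\mathcal Z/\mathcal Z_{j-1}$.

Let $\mathcal A$ be the unital algebra generated by the $H_y$ on $\mathcal Z'$, and consider its two-sided ideal $\mathcal I=\{S\in\mathcal A:S\mathcal Z'\subseteq E\}$. This ideal is non-zero. Otherwise the norm on $\mathcal A$ would be controlled by the action on $\mathcal Z'/E$, which is tame, and $E$ would be tame too.

If $\iota(z)=1$, then $\mathcal Iz=\mathcal I\mathcal Az=\mathcal I\mathcal Z'\ne0$. Let $(S_i)$ be a basis of $\mathcal I$. The image of $\{\iota=1\}$ under $z\mapsto(S_iz)_i$ is an affine space that avoids zero, so it has positive distance from zero. Thus some $S_iz\in E$ has norm at least $c$, uniformly in $z$.

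Let $U'$ be a finite set of words whose products span $\mathcal A$. By irreducibility and compactness, $\max_{u\in U'}\|SH_uv\|\ge c\|S\|\|v\|$ for all $v\in E$ and all operators $S$ on $E$. Apply this with $S=H_w|_E$ and $v=S_iz$, and expand $H_uS_i$ in the products indexed by $U'$. We obtain

$$\max_{u\in U'}\|H_wH_uz\|\ge c\,\|H_w|_E\|\qquad\text{for all }w\text{ and all }z\text{ with }\iota(z)=1.\tag{12}$$

There are $\beta,\kappa>0$ such that $\|F_\ell|_E\|\le e^{\kappa\ell}$ always, and $\mathbf E\|F_\ell|_E\|^2\ge e^{\beta\ell}$ for infinitely many $\ell$. Put $\delta=\beta/(2\kappa)\le1$. For each sufficiently large such $\ell$, some $R\ge e^{\beta\ell/3}$ satisfies

$$\Pr(\|F_\ell|_E\|\ge R)\ge R^{-2+\delta}.$$

If not, integrating the tail would bound the second moment by $e^{2\beta\ell/3}+(2/\delta)e^{\beta\ell/2}$, which is too small.

Start from any $z$ with $\iota(z)=1$. Divide the first $T=\lceil R^{2-\delta/2}\rceil$ steps into blocks of length $\ell+\max_{u\in U'}|u|=O(\log R)$. By (12), whatever the past, the state reaches norm $cR$ during a block with probability at least $c'R^{-2+\delta}$. Hence, with probability tending to one along these $\ell$,

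$$\max_{t\le T}\|F_tz\|\ge cT^{1/(2-\delta/2)}.$$

This contradicts (11). So the family on $\mathcal Z$ is tame throughout $\mathcal P$.

*Step 3: identification of the limit.* Fix $P$ and put $L'=L-\theta_*(P)\iota$. Consider a trivial factor $\mathcal Z_j/\mathcal Z_{j-1}$. Choose a functional $\iota_j$ on $\mathcal Z_j$ with kernel $\mathcal Z_{j-1}$, and a vector $z$ with $\iota_j(z)=1$. Then $\iota_j(F_tz)=1$ for all $t$.

Let $\tau$ be the first time $t$ at which

$$\|F_tz\|+\Big\|\sum_{i<t}L'F_iz\Big\|>K(1+t)^{2/3}.$$

By goodness and (11), we can choose $K$ so that $\Pr(\tau=\infty)>0$. There are finitely many $H_y$, so the left side at time $t\wedge\tau$ is deterministically $O(t^{2/3})$. Define

$$v_t=\frac{\mathbf E\sum_{i<t\wedge\tau}F_iz}{\mathbf E[t\wedge\tau]}.$$

The denominator is at least $t\Pr(\tau=\infty)$. Thus $\iota_j(v_t)=1$ and $L'v_t\to0$. Optional stopping also gives

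$$G_Pv_t=\frac{z-\mathbf EF_{t\wedge\tau}z}{\mathbf E[t\wedge\tau]}\to0.$$

The linear map $(\iota_j,L',G_P)$ has closed range. Hence some $v^{(j)}\in\mathcal Z_j$ satisfies $\iota_j(v^{(j)})=1$, $L'v^{(j)}=0$ and $G_Pv^{(j)}=0$.

The vectors $v^{(j)}$, one for each trivial factor, are linearly independent. By the first claim of Lemma 4, they span the generalized kernel of $G_P$. So $\lambda(\lambda I+G_P)^{-1}$ converges to a projection $\Pi_0$ onto their span, and $L'\Pi_0=0$. Since $\iota G_P=0$, we also have $\iota\Pi_0=\iota$. Thus (10) holds for any fixed $z_0\in\mathcal Z$ with $\iota(z_0)=1$, and Lemma 4 gives (d). ∎

### B.4 Proof of Theorem 2

**Part 1.** From $d$ samples, form the mixed discriminant $D$ and the vector $V$ with coordinates

$$V_j=\det[A(x_1)e_1,\dots,b(x_j),\dots,A(x_d)e_d],$$

where $b(x_j)$ replaces the $j$th column. By Cramer's rule, $\mathbf E_PV=(\det A_P)\theta_*$. By Hadamard's inequality, $|D|\le B^d$.

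Let $D'$ be an independent copy of $D$, and use $(D'V,D'D)$ in (4). Then $\mu=(\det A_P)^2>0$ and

$$\mathbf E_P(D'D)^2\le B^{2d}(\mathbf E_P|D|)^2\le B^{2d}\mu/c^2.$$

Lemma 1 applies.

**Part 2.** Only necessity remains. Regard $A_p=\sum_xp_xA(x)$ and $b_p=\sum_xp_xb(x)$ as functions of unconstrained variables $p_x$. We may assume that $q(p)=\det A_p$ is not the zero polynomial.

For each irreducible factor $q_i$ of $q$ that is not a multiple of a variable, let $\mathcal B_i$ be the set of $b\in\mathcal B$ for which every entry of $A_p^{-1}b_p$ has a denominator prime to $q_i$. This is a linear subspace.

It is proper. Suppose $\mathcal B_i=\mathcal B$. Take $b$ supported at one point $x$ and equal there to a column of $A(x)$. This shows that $p_xA_p^{-1}A(x)$, and hence $A_p^{-1}A(x)$, has denominators prime to $q_i$. The same then holds for $A_p^{-1}A_{p^\circ}$, where $p^\circ$ is fixed with $q(p^\circ)\ne0$. Its determinant is $q(p^\circ)/q(p)$, a contradiction.

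Now let $b\notin\bigcup_i\mathcal B_i$, and suppose a universal LSA exists. By Theorem 1, $A_p^{-1}b_p=v(p)/f(p)$ on $\mathcal P$, with $f$ coherent. Both sides are homogeneous of degree zero and $\mathcal P$ has interior, so they are equal as rational functions.

Every $q_i$ must therefore divide $f$, and is coherent by Lemma 2(2). The variables $p_x$ are coherent as well. By Lemma 2(2) again, $q$ is coherent, which means $\inf_{\mathcal P}\bar s>0$. ∎

### B.5 Proofs for Section 5

**Proof of Proposition 1.** Since $\bar s(P)\ge|\det A_P|/B^d$, sufficiency follows from Theorem 2(1).

Conversely, suppose the closure of $\mathcal K$ contains a singular matrix. Choose a finite set $\mathcal X$ of matrices of norm at most $B$ whose convex hull contains this closure in its interior. The map $P\mapsto A_P$ is open and sends $\Delta$ onto that interior. Hence $\{P\in\Delta:A_P\in\mathcal K\}$ is open and has a limit point $P^\circ\in\Delta$ with singular mean.

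Since $P^\circ$ has full support and $D\not\equiv0$, we have $\mathbf E_{P^\circ}|D|>0$. So $\bar s(P)\to0$ as $P\to P^\circ$. Apply Theorem 2(2) with a generic $b$, scaled to have norm at most $B$. ∎

**Proof of Proposition 2.** Applying (2) with $\psi=\phi$ gives $\mathbf E\det[\phi_1,\dots,\phi_d]^2=d!\det\mathbf E\phi\phi^\top$, and likewise for $\psi$. Part 1 follows from Cauchy–Schwarz.

For part 2, if $D$ does not take both signs, then $\bar s=1$ and Theorem 2(1) applies.

Otherwise, restrict $\mathcal X$ to the union of two $d$-tuples on which $D$ has opposite signs. The uniform laws on the two tuples give opposite signs of $\det A_P$. Perturb both laws into $\Delta$ and join them by a segment. On this segment $\det A_P$ is a non-zero polynomial with a root, and $\bar s$ tends to zero near that root. Theorem 2(2), applied to the open class $\{P\in\Delta:\det A_P\ne0\}$, gives a $b$ for which no LSA is universal. ∎

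**Proof of Proposition 3.** An invertible change of features $\phi\mapsto U\phi$ replaces $A_P$ by $UA_PU^\top$. This preserves both the class and $\bar s$.

*Suppose $\phi$ takes $d$ values.* We may take them to be $e_1,\dots,e_d$. Each non-zero value of (2) is then $\det(I-\gamma M)/d!$ for a stochastic matrix $M$, which is positive. So $\bar s=1$.

*Suppose $\phi$ takes more than $d$ values.* Choose a minimal linearly dependent set of distinct feature vectors. Since $w^\top\phi\equiv1$, the set has at least three elements, and its linear relation can be written as

$$\sum_{i\in I}a_i\phi_i=\sum_{j\in J}a_j\phi_j,\qquad\sum_{i\in I}a_i=\sum_{j\in J}a_j=1,$$

with $I,J$ disjoint, all coefficients positive and $|I|\ge2$. Pick $o\in I$ with $a_o\le1/2$. Extend the remaining vectors to a basis of feature vectors, and take this basis to be $e_1,\dots,e_d$. Then $v=\phi_o$ satisfies $v_j>0$ for $j\in J$, and

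$$\nu:=\sum_{j\in J}v_j=1/a_o\ge2>1/\gamma.$$

Choose one state for each of these feature vectors. For $\delta>0$ and $0<\eta<1$, assign the following weights to transitions:

- weight $1$ to $(j,j)$ for $j\in\{1,\dots,d\}\setminus J$;
- weight $\delta v_j(1-\eta)$ to $(j,j)$ for $j\in J$;
- weight $\delta v_j\eta$ to $(j,o)$ for $j\in J$.

Normalizing the weights affects neither $\bar s$ nor positive definiteness. With the coordinates in $J$ listed first,

$$A_p=\begin{bmatrix}\delta K_\eta&O(\delta)\\0&(1-\gamma)I\end{bmatrix},\qquad K_\eta=(1-\gamma+\gamma\eta)\operatorname{diag}(v_J)-\gamma\eta\,v_Jv_J^\top.$$

Put $\eta_*=(1-\gamma)/(\gamma(\nu-1))$, which is less than one because $\gamma\nu>1$. The symmetric matrix $K_\eta$ is positive definite for $\eta<\eta_*$ and singular at $\eta_*$. For each $\eta<\eta_*$, a Schur complement shows that $A_p+A_p^\top\succ0$ when $\delta$ is small enough.

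The monomial $\prod_jp_{(j,j)}$ has coefficient $(1-\gamma)^d$ in $\det A_p$. Bounding $\mathbf E|D|$ below by this term gives

$$\bar s\le\frac{\det K_\eta}{\big((1-\gamma)(1-\eta)\big)^{|J|}\prod_{j\in J}v_j}.$$

The right side does not depend on $\delta$ and tends to zero as $\eta\uparrow\eta_*$. A sufficiently small perturbation gives full support, preserves positive definiteness and changes $\bar s$ arbitrarily little. Hence $\inf\bar s=0$ on the open class in the proposition.

Finally, apply Theorem 2(2) with $\mathcal B$ the space of maps $x\mapsto r(x)\phi(\xi)$. The exceptional rewards lie in a finite union of proper subspaces, which has measure zero. ∎
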